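# The price of shared indices in generalized CUR decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized CUR (GCUR) decomposition approximates several matrices through one shared set of columns. We determine how accurately this can be done in polynomial time. Suppose that some $k$ columns approximate each of $t$ matrices to a given tolerance, with coefficient matrices of norm at most $K$. For every integer $\ell\ge1$, a randomized algorithm finds $O(\ell\,t^{1/(\ell+1)}k)$ shared columns whose Frobenius errors exceed the tolerances by a factor $O_{t,\ell}(K^\ell)$, independently of $k$ and the matrix sizes. For pairs, and for the triplets of the restricted SVD based CUR decomposition, $(1+\delta)k$ indices give the factor $O_\delta(K^{\lfloor1/\delta\rfloor})$, where $K$ now bounds the product of two coefficient norms. This rests on a dimension-free spectral form of Edmonds' matroid intersection theorem. Both trade-offs are sharp unless $\mathrm{NP}\subseteq\mathrm{BPP}$. If $0<\delta<1$ and $1/\delta$ is not an integer, the best factor is $\Theta(K^{\lfloor1/\delta\rfloor})$, both with $(1+\delta)k$ columns for two matrices and with $t^\delta k$ columns for any sufficiently large fixed $t$.

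## 1 Introduction

Large data matrices are easier to store and interpret when they are represented by a few of their own columns and rows. This is the purpose of the CUR decomposition $A\approx CMR$. For a single matrix, $O(k)$ columns and rows already come within a constant factor of the best rank-$k$ approximation in the Frobenius norm [6].

Related data sets often have to be described by the same features. Gidisu and Hochstenbach introduced the GCUR decomposition [15], in which two matrices share their column indices. They also introduced the restricted SVD based CUR (RSVD-CUR) decomposition [16], in which a matrix shares rows with a second matrix and columns with a third. Cao, Wei and Xie [7] accelerated both by random sampling.

The analysis in [7] leaves open whether shared indices can be made accurate for all the matrices at once. Its GCUR bounds contain a factor $2^k$, and the bound for the second matrix exceeds the norm of that matrix. The generalized SVD, which guides the selection, measures contrast rather than accuracy. For $A=\operatorname{diag}(1,2x)$ and $B=\operatorname{diag}(1,x)$ it selects the second column, with error $1$, although the first has error at most $2x$.

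Two simple alternatives are also unsatisfactory. Selection from the stacked matrix, as in [23], uses one coefficient matrix for all the data, and a stack of $t$ matrices can have rank $tk$ even when $k$ columns reproduce each of them exactly. Separate selection uses about $tk$ columns.

The same question is studied as fair column subset selection. Matakos, Ordozgoiti and Thejaswi [20] observe that $2k$ columns may be needed to compete with the truncated SVDs of two matrices. They give an algorithm whose column count depends on the decay of leverage scores, and leave more than two matrices open. Song, Vakilian, Woodruff and Zhou [22] use $O(k\log k)$ columns, with an approximation factor that grows with $k$. On the negative side, Bansal and Xu [4] show that the smallest singular value cannot be approximately maximized over the bases of a partition matroid.

In this work we compete with an unknown set of $k$ shared columns and find the exact exchange rate between extra columns and accuracy. The loss is a power of the coefficient norm $K$, and the exponent is a step function of the oversampling. For $0<\delta<1$ with $1/\delta\notin\mathbb Z$, the results are as follows. The lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

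| Matrices | $K$ bounds | Shared columns | Optimal factor |
|---|---|---|---|
| $t\ge t_0(\delta)$ | each coefficient norm | $t^\delta k$ | $\Theta_{t,\delta}(K^{\lfloor1/\delta\rfloor})$ |
| $2$ | the product of the two norms | $(1+\delta)k$ | $\Theta_\delta(K^{\lfloor1/\delta\rfloor})$ |

Section 2 fixes notation and collects the tools. Section 3 treats any number of matrices. Section 4 proves the spectral matroid intersection theorem and applies it to pairs and triplets. Section 5 constructs the examples that prove optimality, and Section 6 concludes.

## 2 Preliminaries

We use MATLAB indexing, write $[n]=\{1,\dots,n\}$, and denote the spectral and Frobenius norms by $\|\cdot\|$ and $\|\cdot\|_F$. A matrix is *orthonormal* if its columns are. For a weight vector $w$ we put $W=\operatorname{diag}(w)$. Algorithms are analyzed in exact arithmetic, with the SVD as a polynomial-time primitive. The lower bounds concern ordinary algorithms on rational input.

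### 2.1 GCUR and RSVD-CUR

For $A\in\mathbb R^{m\times n}$ and $C=A(:,S)$, let $\operatorname{err}(A,S)=\|A-CC^\dagger A\|_F$. If $R=A(S',:)$ and $M=C^\dagger AR^\dagger$, then
$$\operatorname{err}(A,S)\le\|A-CMR\|_F\le\operatorname{err}(A,S)+\operatorname{err}(A^{\mathrm T},S').\tag{2.1}$$
The left inequality holds for every $M$. A GCUR decomposition of $A_1,\dots,A_t$ uses the same $S$ for all the matrices and separate row sets. An RSVD-CUR decomposition of $(A,B,G)$ uses the same columns for $A,G$ and the same rows for $A,B$. We make no rank assumptions.

**Definition 2.1.** Let $K\ge1$ and $\tau>0$. A set $T\subseteq[n]$ is a *$(K,\tau)$-skeleton* of $A$ if $\|A-A(:,T)X\|_F\le\tau$ for some $X$ with $\|X\|\le K$.

Our algorithms are given $k$, the tolerances and the norm bounds. They do not know the skeleton.

### 2.2 Subset Selection Procedure

For an orthonormal $U\in\mathbb R^{n\times r}$ and $J\subseteq[n]$, put $\mathcal G(U,J)=U(J,:)^{\mathrm T}U(J,:)$. The *deficiency* $\operatorname{def}_\alpha(U,J)$ is the number of eigenvalues of $\mathcal G(U,J)$ that are less than $\alpha^2$. By interlacing,
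$$\operatorname{def}_\alpha(U,J)\le\operatorname{def}_\alpha(U,T)+|T\setminus J|,\tag{2.2}$$
and the deficiency does not increase when $U$ is replaced by $UP$ with $P$ orthonormal.

We use three known results.

**Lemma 2.2** (Batson, Spielman and Srivastava [5, Theorem 3.1]). *For $Z\in\mathbb R^{n\times q}$ and $0<\varepsilon<1$, one can compute in polynomial time $w\ge0$ with at most $\lceil16q/\varepsilon^2\rceil$ nonzero entries such that $(1-\varepsilon)Z^{\mathrm T}Z\preceq Z^{\mathrm T}WZ\preceq Z^{\mathrm T}Z$.*

**Lemma 2.3** (Avron and Boutsidis [3, Corollary 3.3 and Theorem 3.5]). *From an orthonormal $N\times q$ matrix one can select in polynomial time $q$ rows whose $q$th singular value is at least $(qN)^{-1/2}$. For $q<\rho\le N$, one can select at most $\rho$ rows whose $q$th singular value is at least $(\sqrt\rho-\sqrt q)/(\sqrt\rho+\sqrt N)$.*

**Lemma 2.4** (Anari and Oveis Gharan [1, Theorem 1.1]). *Let $f=\sum_If_I\zeta^I$ and $g=\sum_Ig_I\zeta^I$ be multiaffine real stable polynomials in $N$ variables with nonnegative coefficients. For every $z\in[0,1]^N$,*
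$$\sum_If_Ig_I\ \ge\ \prod_jz_j^{z_j}(1-z_j)^{1-z_j}\ \inf_{\zeta>0}\frac{f(\zeta)}{\zeta^z}\ \inf_{\zeta>0}\frac{g(\zeta)}{\zeta^z}.$$

Here $\zeta^I=\prod_{j\in I}\zeta_j$ and $\zeta^z=\prod_j\zeta_j^{z_j}$. The only fact about stability that we need is that $\det(\mathrm I+\sum_j\zeta_jP_j)$ is real stable when all $P_j\succeq0$ [1, Fact 2.1].

The next lemma is a version of the usual passage from weights to errors [6].

**Lemma 2.5.** *Let $U\in\mathbb R^{n\times r}$ be orthonormal, $E=A(\mathrm I-UU^{\mathrm T})$, $w\ge0$ and $\theta>0$. Let $\Pi$ project onto the orthogonal complement of the columns $A(:,j)$ with $w_j>0$. Let $U_-=UP$, where $P$ is an orthonormal eigenbasis for the eigenvalues of $U^{\mathrm T}WU$ less than $\theta^2$. Then*
$$\|\Pi A(\mathrm I-U_-U_-^{\mathrm T})\|_F^2\le\|E\|_F^2+\theta^{-2}\sum_jw_j\|E(:,j)\|^2.$$
*In particular, one can find $S$ with $|S|\le128r$ and $\operatorname{err}(A,S)^2\le3\|E\|_F^2$.*

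*Proof.* Define $U_+$ from the remaining eigenvectors, and write $\Pi A=Z_+U_+^{\mathrm T}+Z_-U_-^{\mathrm T}+\Pi E$. Since $\Pi AW=0$ and $U_-^{\mathrm T}WU_+=0$,
$$Z_+=-\Pi EW^{1/2}\cdot W^{1/2}U_+(U_+^{\mathrm T}WU_+)^{-1}.$$
The second factor has norm at most $1/\theta$. The left side of the claim equals $\|Z_+\|_F^2+\|\Pi E\|_F^2$, which proves it. For the last statement with $r\ge1$, append to $U$ the column $(\|E(:,j)\|)_j$, apply Lemma 2.2 with $\varepsilon=1/2$, and take $\theta^2=1/2$. ∎

### 2.3 Random Projection

As in [7], we first compress the data with a Gaussian sketch.

**Lemma 2.6.** *Let $0<\varepsilon\le1$, and suppose that $A$ has a rank-$k$ approximation with Frobenius error at most $\tau$. In expected $O(mnk)$ operations one can compute an orthonormal $U$ with at most $(1+\varepsilon)k$ columns such that*
$$\|A(\mathrm I-UU^{\mathrm T})\|_F^2\le14\tau^2/\varepsilon,\qquad \operatorname{def}_{1/(2K)}(U,T)\le\varepsilon k$$
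*for every $(K,\tau)$-skeleton $T$ of $A$.*

*Proof.* Let $Q$ be an orthonormal basis for the range of $A\Omega$, where $\Omega$ is Gaussian with $2k+3$ columns. If $\min(m,n)<2k+3$, use the range of $A$. By [17, Theorem 10.5], $\mathbb E\|A-QQ^{\mathrm T}A\|_F\le\sqrt2\,\tau$. Repeat until this error is at most $3\tau$.

Let $P\Sigma U^{\mathrm T}$ be the part of the SVD of $Q^{\mathrm T}A$ with singular values above $\theta=2\tau/\sqrt{\varepsilon k}$. The squared singular values after the $k$th sum to at most $\tau^2$. Hence at most $(1+\varepsilon/4)k$ values are kept, and the discarded squares sum to at most $k\theta^2+\tau^2$. The total squared error is at most $(10+4/\varepsilon)\tau^2$.

If $A=A(:,T)X+F$ as in Definition 2.1, then $U^{\mathrm T}=U(T,:)^{\mathrm T}X+Z$, where $Z=\Sigma^{-1}P^{\mathrm T}Q^{\mathrm T}F$ satisfies $\|Z\|_F^2\le\varepsilon k/4$. At most $\varepsilon k$ singular values of $Z$ exceed $1/2$. On a subspace of codimension at most $\varepsilon k$ we therefore have $\|\xi\|=\|U\xi\|\le K\|U(T,:)\xi\|+\|\xi\|/2$. ∎

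## 3 Randomization for GCUR of Many Matrices

The algorithm in this section works in stages. Each stage divides the total number of unresolved directions by a factor $\rho$, uses $O(\rho k)$ columns, and multiplies the errors by $O(K)$.

### 3.1 Reweighted Sampling

Algorithm 1 performs one stage. It combines Clarkson's iterative reweighting [9] with the exchangeability bound for leverage scores from [10]. Letting each matrix cast a bounded vote for a column is also the idea behind stable lotteries [8].

> **Algorithm 1: Reweighted index selection**
>
> **Input:** orthonormal $U_1,\dots,U_t$ with rows $u_{ij}^{\mathrm T}$, $j\in[n]$, and at most $R$ columns in total; $k$; a threshold $\theta$; a target $R'\ge2k$.
>
> 1. Set $p_j=1$ for all $j$, and $s=\lceil24kR/R'\rceil$.
> 2. Draw $s$ independent indices with probabilities proportional to $p$, and let $S$ be the set drawn. Put $z_j=0$ for $j\in S$, and otherwise
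> $$z_j=\sum_{i=1}^tu_{ij}^{\mathrm T}\big(\theta^2\mathrm I+\mathcal G(U_i,S\cup\{j\})\big)^{-1}u_{ij}\in[0,t].$$
> Redraw until $\sum_jp_jz_j\le(2R/s)\sum_jp_j$.
> 3. If $\sum_i\operatorname{def}_\theta(U_i,S)\le R'$, return $S$. Otherwise multiply each $p_j$ by $1+z_j/t$ and return to step 2.

**Lemma 3.1.** *If some $T$ with $|T|\le k$ satisfies $\sum_i\operatorname{def}_{2\theta}(U_i,T)\le k$, then Algorithm 1 stops after at most $6t\log n$ updates. Each execution of step 2 takes at most two draws in expectation.*

*Proof.* Draw one further index $j$. For each $i$, the quantities $u_{ij'}^{\mathrm T}(\theta^2\mathrm I+\mathcal G(U_i,S\cup\{j\}))^{-1}u_{ij'}$, $j'\in S\cup\{j\}$, sum to at most the number of columns of $U_i$. The $s+1$ draws are exchangeable and a repeated index contributes zero. Thus $\mathbb Ez_j\le R/(s+1)$, and Markov's inequality proves the last claim.

Suppose that step 3 makes an update. Fix $i$, and put $H=\theta^2\mathrm I+\mathcal G(U_i,S)$ and $H'=\mathcal G(U_i,T\setminus S)$. On a subspace of dimension at least $\operatorname{def}_\theta(U_i,S)-\operatorname{def}_{2\theta}(U_i,T)$, the quadratic forms satisfy $\mathcal G(U_i,S)\le\theta^2$ and $\mathcal G(U_i,T)\ge4\theta^2$. There $H'\ge3\theta^2\ge H$. So $(H+H')^{-1}H'$ has at least that many eigenvalues in $[1/2,1]$, and
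$$\sum_{j\in T\setminus S}u_{ij}^{\mathrm T}(H+u_{ij}u_{ij}^{\mathrm T})^{-1}u_{ij}\ \ge\ \operatorname{tr}\big((H+H')^{-1}H'\big)\ \ge\ \frac{\operatorname{def}_\theta(U_i,S)-\operatorname{def}_{2\theta}(U_i,T)}2.$$
Summing over $i$ gives $\sum_{j\in T}z_j\ge(R'-k)/2\ge R'/4$.

Since $\log(1+x)\ge2x/3$ on $[0,1]$, the update raises $\sum_{j\in T}\log p_j$ by at least $R'/(6t)$. It raises the upper bound $k\log\sum_jp_j$ for this sum by at most $2kR/(st)\le R'/(12t)$. The initial gap is $k\log n$, so there are at most $12tk\log n/R'\le6t\log n$ updates. ∎

### 3.2 Error Analysis

> **Algorithm 2: Randomized GCUR of $t$ matrices**
>
> **Input:** $A_1,\dots,A_t$ with $n$ columns each; $k$, $K$, $\tau_1,\dots,\tau_t$; an integer $\ell\ge0$.
>
> 1. Compute $U_1,\dots,U_t$ by Lemma 2.6 with $\varepsilon=1/t$. Put $\theta=1/(4K)$, $\rho=t^{1/(\ell+1)}$ and $R_h=2kt/\rho^h$.
> 2. For $h=1,\dots,\ell$, run Algorithm 1 with $R=R_{h-1}$ and $R'=R_h$. Then replace each $(A_i,U_i)$ by $(\Pi A_i,(U_i)_-)$ as in Lemma 2.5, where $w$ is the indicator of the returned set.
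> 3. For each current pair $(A_i,U_i)$, select columns by the last statement of Lemma 2.5.
> 4. Return the union $S$ of all selected indices.

**Theorem 3.2.** *Suppose that one set $T$ with $|T|\le k$ is a $(K,\tau_i)$-skeleton of $A_i$ for every $i$. Then Algorithm 2 runs in expected polynomial time, and*
$$|S|\le(25\ell+256)\,t^{1/(\ell+1)}k,\qquad \operatorname{err}(A_i,S)\le7\sqrt t\,(5K)^\ell\tau_i\quad(1\le i\le t).$$
*Adding at most $256k$ rows of each matrix gives a GCUR decomposition whose errors exceed these bounds by at most $7\tau_i$.*

*Proof.* Initially the $U_i$ have at most $2kt=R_0$ columns in total, and $\sum_i\operatorname{def}_{2\theta}(U_i,T)\le k$. The latter property is inherited by the $(U_i)_-$. Thus Lemma 3.1 applies at every stage, and after stage $h$ the $U_i$ have at most $R_h$ columns in total. Each stage selects at most $25\rho k$ indices, and step 3 selects at most $128R_\ell=256\rho k$.

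The quantity $\|A_i(\mathrm I-U_iU_i^{\mathrm T})\|_F^2$ starts at no more than $14t\tau_i^2$. By Lemma 2.5, each stage multiplies it by at most $1+\theta^{-2}\le(5K)^2$. The current $A_i$ is always the residual of the original matrix after projection onto the columns selected so far. Step 3 therefore leaves squared error at most $42t(5K)^{2\ell}\tau_i^2$.

For the rows, apply Lemma 2.6 to $A_i^{\mathrm T}$ with $\varepsilon=1$, then Lemma 2.5 and (2.1). ∎

The case $\ell=0$ is separate selection. Already $\ell=1$ reduces the number of shared columns from order $tk$ to order $\sqrt t\,k$. Unlike the bounds in [7] and [22], the factor involves neither $k$ nor the matrix dimensions.

## 4 Randomization for GCUR of Pairs and RSVD-CUR

For two matrices the interesting column counts lie between $k$ and $2k$, so we can no longer lose a constant factor in the count. Let $U\in\mathbb R^{n\times r}$ and $V\in\mathbb R^{n\times s}$ be orthonormal, let $\alpha,\beta\in(0,1]$, and let $k\ge1$ be an integer. Consider the *cut condition*
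$$\operatorname{def}_\alpha(U,J)+\operatorname{def}_\beta(V,[n]\setminus J)\le k\qquad\text{for all }J\subseteq[n].\tag{4.1}$$
It implies $r,s\le k$. By (2.2), it is necessary for the existence of $k$ rows on which $U$ and $V$ have smallest singular values at least $\alpha$ and $\beta$. With exact nullities in place of deficiencies, Edmonds' theorem [12] says that the condition is also sufficient. The following theorem is its spectral counterpart.

**Theorem 4.1.** *Assume (4.1). Let $\ell\ge0$ be an integer, $0<\varepsilon\le1/2$ and $c\in\mathbb R^n_{\ge0}$. In expected time polynomial in $n$, $k$, $\ell$, $1/\varepsilon$ and $\log(1/\alpha\beta)$, one can compute $w\ge0$ with at most*
$$\Big(1+\frac1{\ell+1}+7\varepsilon\Big)k$$
*nonzero entries such that*
$$U^{\mathrm T}WU\succeq\gamma^2\mathrm I,\quad V^{\mathrm T}WV\succeq\gamma^2\mathrm I,\quad \max_jw_j\le\lceil n/k\rceil,\quad\sum_jw_jc_j\le\sum_jc_j.\tag{4.2}$$
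*Here $\gamma=\gamma_\varepsilon(\varepsilon\alpha\beta)^\ell$, and $\gamma_\varepsilon>0$ depends only on $\varepsilon$.*

In particular, both unweighted row submatrices have smallest singular value at least $\gamma\lceil n/k\rceil^{-1/2}$. Taking $\alpha,\beta$ small and $1/(\ell+1)+7\varepsilon<1/k$ recovers Edmonds' theorem for real matrices.

The proof has two parts. We first rescale the rows so that the two sets of leverage scores overlap, and then round the scores to a set.

### 4.1 Balancing the Leverage Scores

Put $a=\log(1/\varepsilon\alpha^2)$, $b=\log(1/\varepsilon\beta^2)$ and $L=\ell(a+b)$. For $\varphi\in[0,L]^n$ define
$$M_U=\sum_je^{\varphi_j}u_ju_j^{\mathrm T},\qquad M_V=\sum_je^{L-\varphi_j}v_jv_j^{\mathrm T},$$
$$\widetilde U=\operatorname{diag}(e^{\varphi/2})UM_U^{-1/2},\qquad\widetilde V=\operatorname{diag}(e^{(L-\varphi)/2})VM_V^{-1/2},$$
where $u_j^{\mathrm T},v_j^{\mathrm T}$ are the rows of $U,V$. Let $x_j,y_j$ be the squared row norms of the orthonormal matrices $\widetilde U,\widetilde V$.

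The vector $\varphi$ plays the role of Frank's weight splitting [14]. The counting argument below is a continuous analogue of the short augmenting path bounds of Hopcroft and Karp [19] and Cunningham [11].

> **Algorithm 3: Leverage score balancing** (for $\ell\ge1$)
>
> 1. Set $\varphi=0$ and $h=L/\lceil4L/\varepsilon\rceil\in[\varepsilon/8,\varepsilon/4]$.
> 2. Let $J_+=\{j:\varphi_j<L,\ x_j<y_j\}$, $J_-=\{j:\varphi_j>0,\ x_j>y_j\}$ and $\Delta=\sum_{j\in J_+\cup J_-}|x_j-y_j|$.
> 3. If $\Delta\le\varepsilon k$, stop. Otherwise add $h$ to $\varphi$ on $J_+$, subtract $h$ on $J_-$, and return to step 2.

**Lemma 4.2.** *Algorithm 3 stops within $16L/\varepsilon^2$ updates. Under (4.1), its output satisfies*
$$\mu:=\sum_j\max(x_j,y_j)\le\Big(1+\frac1{\ell+1}+3\varepsilon\Big)k.$$

*Proof.* The function $F=\log\det M_U+\log\det M_V$ is nonnegative on $[0,L]^n$ and initially at most $kL$. By concavity of $\log\det$, an update $d$ changes it by at most
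$$\sum_j\big((e^{d_j}-1)x_j+(e^{-d_j}-1)y_j\big)\le-h\Delta+2h^2k\le-h\varepsilon k/2.$$
This bounds the number of updates.

At termination fix $i\in[\ell]$, and put $\sigma=(i-1)(a+b)+a$ and $J=\{j:\varphi_j\ge\sigma\}$. Call $j$ *low* if $\varphi_j\le\sigma-a$, *high* if $\varphi_j\ge\sigma+b$, and *middle* otherwise.

Since $M_U\succeq e^\sigma\mathcal G(U,J)$, at most $\operatorname{def}_\alpha(U,J)$ eigenvalues of $M_U$ are less than $\alpha^2e^\sigma$. The part $M'$ of $M_U$ contributed by low indices satisfies $M'\preceq M_U$ and $M'\preceq\varepsilon\alpha^2e^\sigma\mathrm I$. Evaluating $\operatorname{tr}(M_U^{-1}M')$ in an eigenbasis of $M_U$, and arguing symmetrically for $V$, gives
$$\sum_{j\text{ low}}x_j\le\operatorname{def}_\alpha(U,J)+\varepsilon k,\qquad\sum_{j\text{ high}}y_j\le\operatorname{def}_\beta(V,[n]\setminus J)+\varepsilon k.$$

Low indices have $\varphi_j<L$, high indices have $\varphi_j>0$, and middle indices have both properties. Replace $\max(x_j,y_j)$ by $x_j$, $y_j$ and $\min(x_j,y_j)$ on these three classes, respectively. This lowers the sum by at most $\Delta$. Hence (4.1) yields
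$$\mu\le(1+3\varepsilon)k+\sum_{j\text{ middle}}\min(x_j,y_j).$$
The $\ell$ middle classes are disjoint, and $\sum_j\min(x_j,y_j)=r+s-\mu\le2k-\mu$. Summing over $i$ gives $(\ell+1)\mu\le\ell(1+3\varepsilon)k+2k$. ∎

### 4.2 Randomized Rounding

**Lemma 4.3.** *Let $U,V$ be orthonormal with $r,s\le k$ columns and squared row norms $x_j,y_j$. Let $\mu=\sum_j\max(x_j,y_j)$, $0<\varepsilon\le1/2$ and $c\ge0$. In expected polynomial time one can compute $w\ge0$ with at most $\mu+4\varepsilon k$ nonzero entries that satisfies (4.2) with $\gamma=\gamma_\varepsilon$.*

*Proof.* Put $D=81e/\varepsilon^2$ and $\lambda=D^{6/\varepsilon}$.

*Step 1: reduction to $O(k)$ rows.* Divide $[n]$ into $k$ blocks of size at most $\lceil n/k\rceil$. Apply Lemma 2.2 to the matrix formed by $U$, $V$, the block indicators, and the two columns $(\sqrt{\min(x_j,y_j)})_j$ and $(\sqrt{c_j})_j$. It has at most $5k$ columns, so the resulting $w$ has $N\le81k/\varepsilon^2$ nonzero entries. The last two conditions of (4.2) hold, and they remain true when entries of $w$ are set to zero.

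Let $G,H$ be the restrictions of $W^{1/2}U,W^{1/2}V$ to these $N$ rows. Their singular values lie in $[\sqrt{1-\varepsilon},1]$. Denote their rows by $g_j^{\mathrm T},h_j^{\mathrm T}$, and put $z_j=\min(\|g_j\|^2,\|h_j\|^2)$ and $\omega=\sum_jz_j$. Then
$$r+s-\mu-\varepsilon k\le\omega\le k.\tag{4.3}$$
There are at most $D^k$ subsets of these rows of size at most $k$.

*Step 2: existence of a set with two large volumes.* Write $G_I=G(I,:)$ and $H_I=H(I,:)$, and define $v(I)\ge0$ by
$$v(I)^2=\det(G_IG_I^{\mathrm T})\det(H_IH_I^{\mathrm T}).$$
It vanishes for $|I|>k$. Apply Lemma 2.4 to
$$f(\zeta)=\det(\mathrm I+G^{\mathrm T}\operatorname{diag}(\zeta)G),\qquad g(\zeta)=\det(\mathrm I+\lambda H^{\mathrm T}\operatorname{diag}(\zeta)H),$$
for which $f_Ig_I=\lambda^{|I|}v(I)^2$. Let $(\xi_i)$ be an orthonormal eigenbasis of $G^{\mathrm T}\operatorname{diag}(\zeta)G$. Since $\sum_j(g_j^{\mathrm T}\xi_i)^2\le1$, concavity gives
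$$\log f(\zeta)=\sum_i\log\Big(1+\sum_j\zeta_j(g_j^{\mathrm T}\xi_i)^2\Big)\ge\sum_j\|g_j\|^2\log(1+\zeta_j)\ge\sum_jz_j\log\zeta_j.$$
Likewise $g(\zeta)\ge\lambda^\omega\zeta^z$.

With $\eta=\varepsilon^2/81$ we have
$$-z_j\log z_j-(1-z_j)\log(1-z_j)\le z_j\log(1/z_j)+z_j\le z_j\log(1/\eta)+\eta.$$
The right sides sum to at most $k\log D$. Hence $\sum_I\lambda^{|I|}v(I)^2\ge\lambda^\omega D^{-k}$. The largest term, attained at some $I_*$, is at least $\lambda^\omega D^{-2k}$.

*Step 3: finding such a set.* We try every size $p\le\min(r,s)$ and analyze $p=|I_*|$. Let $\psi(d)$ be the matrix of $p\times p$ minors of $G^{\mathrm T}\operatorname{diag}(d)H$. Its squared Frobenius norm is the $p$th elementary symmetric function of the squared singular values, so it is computable in polynomial time. By the Cauchy–Binet formula,
$$\psi(d)=\sum_{|I|=p}d^I\Psi_I,\qquad\|\Psi_I\|_F=v(I).$$

Choose the $d_j$ independently and uniformly on the complex unit circle. Jensen's formula states that $\mathbb E\log|a_0+d_ja_1|=\log\max(|a_0|,|a_1|)$. Apply it, one variable at a time, to the component of $\psi$ along $\Psi_{I_*}$. This gives the Mahler measure bound $\mathbb E\log\|\psi(d)\|_F\ge\log v(I_*)$. Also $\|\psi(d)\|_F\le D^kv(I_*)$ always. By Markov's inequality, $\|\psi(d)\|_F\ge D^{-k}v(I_*)$ with probability at least $1/2$.

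Suppose that $d$ has $N'>p$ nonzero entries. The $N'$ values of $\psi$ obtained by zeroing one of them sum to $(N'-p)\psi(d)$. The best deletion therefore keeps a fraction at least $(N'-p)/N'$ of the norm. Delete greedily until a set $I$ of size $p$ remains. Then $v(I)\ge\|\psi(d)\|_F/\binom Np\ge D^{-2k}v(I_*)$, where $d$ is the initial vector. Consequently
$$\lambda^{|I|}v(I)^2\ge\lambda^\omega D^{-6k}=\lambda^{\omega-\varepsilon k}.\tag{4.4}$$
We repeat this step until some size $p$ yields (4.4).

*Step 4: completion.* The number $v(I)^2$ is a product of $2|I|$ eigenvalues in $[0,1]$. If $q_0$ of them are less than $1/\lambda$, then (4.4) gives $|I|-q_0\ge\omega-\varepsilon k$. Let $q_G,q_H$ count the eigenvalues of $G_I^{\mathrm T}G_I$ and $H_I^{\mathrm T}H_I$ that are less than $1/\lambda$. By (4.3),
$$|I|+q_G+q_H=r+s-(|I|-q_0)\le\mu+2\varepsilon k.$$

Let $P$ be an orthonormal eigenbasis for these $q_G$ eigenvalues, and apply Lemma 2.3 to the orthonormal factor of $GP$. If $\varepsilon k\ge1$, use $\rho=q_G+\lfloor\varepsilon k\rfloor$, or all rows when $\rho>N$. If $\varepsilon k<1$, use exactly $q_G$ rows. In each case the bound is at least $\min\{1,(\varepsilon/10)\sqrt{k/N}\}\ge\varepsilon^2/90$. We obtain a set $J$ with $|J|\le q_G+\varepsilon k$ such that $\|G_J\xi\|\ge\theta\|\xi\|$ on the range of $P$, where $\theta=\varepsilon^2/128$.

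Decompose a unit vector orthogonally as $\xi=\xi_1+\xi_2$, with $\xi_2$ in the range of $P$, and put $\kappa=\|G_{I\cup J}\xi\|$. Then $\|\xi_1\|\le\sqrt\lambda\,\kappa$ and $\theta\|\xi_2\|\le\kappa+\|\xi_1\|$. Therefore
$$\kappa\ge\gamma_\varepsilon:=\theta/(3\sqrt\lambda).$$
Construct $J'$ for $H$ in the same way, and restrict $w$ to $I\cup J\cup J'$. ∎

*Proof of Theorem 4.1.* Apply Lemma 4.3 to the matrices $\widetilde U,\widetilde V$ produced by Algorithm 3. If $\ell=0$, take $\varphi=0$ and use $\mu\le2k$. The support has the stated size. Since $\varphi\le L$ and $M_U\succeq\mathrm I$,
$$U^{\mathrm T}WU\succeq e^{-L}M_U^{1/2}\,\widetilde U^{\mathrm T}W\widetilde U\,M_U^{1/2}\succeq e^{-L}\gamma_\varepsilon^2\mathrm I.$$
The same holds for $V$, and $e^{-L/2}=(\varepsilon\alpha\beta)^\ell$. ∎

### 4.3 Error Analysis

**Theorem 4.4.** *Fix $\delta>0$ and let $\ell=\lfloor1/\delta\rfloor$. Suppose that one set $T$ with $|T|\le k$ is a $(K_A,\tau_A)$-skeleton of $A$ and a $(K_B,\tau_B)$-skeleton of $B$. In expected polynomial time one can compute a GCUR decomposition with at most $(1+\delta)k$ shared columns and at most $(1+\delta)k$ rows of each matrix such that*
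$$\|A-C_AM_AR_A\|_F\le C_\delta(K_AK_B)^\ell\tau_A,\qquad\|B-C_BM_BR_B\|_F\le C_\delta(K_AK_B)^\ell\tau_B.$$
*The constant $C_\delta$ depends only on $\delta$.*

*Proof.* Since $\delta>1/(\ell+1)$, we can choose $\varepsilon\in(0,1/2]$ with $(1+\frac1{\ell+1}+7\varepsilon)(1+2\varepsilon)\le1+\delta$. Lemma 2.6 gives $U,V$ with residuals $E_A=A(\mathrm I-UU^{\mathrm T})$ and $E_B=B(\mathrm I-VV^{\mathrm T})$. By (2.2), the cut condition holds with $\alpha=1/(2K_A)$, $\beta=1/(2K_B)$ and $\lfloor(1+2\varepsilon)k\rfloor$ in place of $k$.

Apply Theorem 4.1 with
$$c_j=\|E_A(:,j)\|^2/\tau_A^2+\|E_B(:,j)\|^2/\tau_B^2,$$
and let $S$ be the support of $w$. Lemma 2.5 with $\theta=\gamma$ gives $\operatorname{err}(A,S)^2\le(14+28\gamma^{-2})\tau_A^2/\varepsilon$, and similarly for $B$.

To select rows of $A$, apply Lemma 2.6 to $A^{\mathrm T}$. Then use Lemma 4.3 with two copies of the resulting matrix and the squared residual column norms as costs. Here $\mu\le(1+\varepsilon)k$, so Lemma 2.5 gives at most $(1+\delta)k$ rows with error $O_\delta(\tau_A)$. Treat $B$ likewise and use (2.1). ∎

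In an RSVD-CUR decomposition, each index set is shared by at most two matrices. Applying the same proof to $(A,G)$ and to $(A^{\mathrm T},B^{\mathrm T})$ gives the following.

**Corollary 4.5.** *Fix tolerances $\tau_A,\tau_B,\tau_G$. Suppose that $(A,G)$ and $(A^{\mathrm T},B^{\mathrm T})$ each have a common skeleton of size at most $k$ at these tolerances, with the product of the two norm bounds at most $K$. In expected polynomial time one can compute an RSVD-CUR decomposition whose index sets have size at most $(1+\delta)k$ and whose three Frobenius errors are at most $C_\delta K^{\lfloor1/\delta\rfloor}$ times their tolerances.*

Compared with [7], the factor $2^k\sqrt{nk}$ and the terms $\|A\|+\|B\|$ have disappeared, and each matrix is measured against its own tolerance. We now show that the remaining power of $K$ cannot be reduced.

## 5 Worst-Case Examples

### 5.1 Sharpness of Theorem 4.1

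**Example 5.1.** Let $\ell\ge1$, $0<x\le1$ and $k=\ell M$. Form a block diagonal matrix $Z$ with $M$ blocks of $\ell$ columns. For each $h\in[\ell]$, a block contains the three rows $e_h^{\mathrm T}$ and $(xe_h\pm e_{h-1})^{\mathrm T}$, each repeated $\rho$ times, where $e_0=0$. Call the $2\rho$ signed rows a *group*. The matrix $Z^{\mathrm T}Z$ is diagonal with entries in $[\rho,5\rho]$. Let $U$ be $Z$ with normalized columns, and let the columns of $V$ be the normalized indicators of the $k$ groups.

If $J$ contains at least three quarters of a group, that group contributes at least $(x^2/5)e_he_h^{\mathrm T}$ to $\mathcal G(U,J)$. Otherwise its diagonal entry in $\mathcal G(V,[n]\setminus J)$ exceeds $1/4$. Thus (4.1) holds with $\alpha=x/\sqrt5$ and $\beta=1/2$.

Suppose that $w$ satisfies (4.2) with some $\gamma>0$ and has fewer than $(1+1/\ell)k$ nonzero entries. It meets every group. In some block it therefore selects one row per group and nothing else. A vector $\xi$ in that block with $|\xi_h|=x^{\ell-h}$ and suitable signs is orthogonal to all selected rows but the first. Since $w_j\le3\rho$,
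$$\gamma^2\le\frac{\xi^{\mathrm T}Z^{\mathrm T}WZ\xi}{\xi^{\mathrm T}Z^{\mathrm T}Z\xi}\le3x^{2\ell}=3(2\sqrt5\,\alpha\beta)^{2\ell}.$$
So the exponent in Theorem 4.1 is sharp, with no complexity assumption.

### 5.2 A Layered Matrix

We next hide a skeleton inside a layered matrix. Bansal and Xu [4] use a triangular cancellation to prove hardness without oversampling. Our construction must also withstand the extra columns.

We reduce from Label Cover. An instance is a $\Delta$-regular bipartite graph on $\nu$ vertices, with a nonempty set of allowed pairs in $[R]^2$ on each edge. For every $s>0$ there are constants $R,\Delta$ for which it is NP-hard to distinguish the following cases [2, 13, 21]:

- **YES:** some assignment of values to the vertices satisfies every edge.
- **NO:** no assignment satisfies more than a fraction $s$ of the edges.

The instances in [13] are biregular. To make them regular, replace each vertex by as many copies as its degree and each edge by a complete bipartite graph. This preserves the optimal fraction.

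A *label* is a vertex–value pair. A set of labels *covers* an edge if it contains both labels of an allowed pair. For any constants $\Lambda,\eta$, we may assume that in the NO case no set of at most $\Lambda\nu$ labels covers more than a fraction $\eta$ of the edges. Indeed, vertices with more than $4\Lambda/\eta$ labels in the set meet at most a fraction $\eta/2$ of the edges. If the assumption failed, a random choice among the labels at each vertex would satisfy more than a fraction $s=(\eta/2)(\eta/4\Lambda)^2$ in expectation.

Fix positive integers $\ell,\Lambda,m_0,\dots,m_\ell$. Put $M_h=m_h\nu$ and $\eta=1/\max_hm_h$. In this subsection, implied constants depend only on these fixed integers.

For $h\in[\ell]$, take $2m_h$ copies of every edge and divide them into $M_h$ *classes* of $\Delta$ edges. An *option* of a class is the set of labels obtained by choosing an allowed pair on each of its edges. In the NO case,
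$$\text{a set of at most }\Lambda\nu\text{ labels contains options of at most }\nu\text{ of the }M_h\text{ classes.}\tag{5.1}$$

For each option $O$ of class $j$, let $n_{h,j,O}$ be a vector indexed by labels, with new indeterminates on $O$ and zeros elsewhere. Let $C_h$ be an $M_{h-1}\times R\nu$ matrix whose nonzero entries are new indeterminates. We choose its pattern to have $O(1)$ nonzero entries in each row and column, and no zero $\nu\times\nu$ submatrix. Explicit expanders and the mixing lemma provide such a pattern [18].

Let $E_h$ embed $\mathbb R^{M_h}$ as block $h$ of $\mathbb R^{M_0}\oplus\dots\oplus\mathbb R^{M_\ell}$. The matrix $\Gamma$ has these columns:

- In layer $h\in[\ell]$: a *label column* $E_{h-1}C_he_a$ for each label $a$, and an *option column* $E_he_j+E_{h-1}C_hn_{h,j,O}$ for each option $O$ of each class $j$.
- In layer $\ell+1$: the unit columns $E_\ell e_j$.

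For $0<x\le1$, obtain $\Gamma_x$ by multiplying the term $E_he_j$ of every option column by $x$, and row block $0$ by $x^\ell$. Finally, substitute independent uniform integers from $[F]$ for the indeterminates, where $F$ is a large constant.

**Lemma 5.2.** *(a) In the YES case, $\Gamma_x$ has an $(O(1/x),O(x^\ell\sqrt\nu))$-skeleton consisting of $\nu$ label columns and one option column per class in each layer $h\in[\ell]$.*

*(b) In the NO case, the following holds with probability at least $3/4$, simultaneously for all $S$ with $|S|\le\Lambda\nu$. Let $S$ have $q_h$ columns in layer $h$, and define*
$$\kappa_0=0,\qquad\kappa_h=\max(0,\ q_h+\kappa_{h-1}-M_{h-1})+2\nu.$$
*If $\kappa_\ell+q_{\ell+1}\le M_\ell-2\nu$, then $\operatorname{err}(\Gamma_x,S)\ge c\sqrt\nu$, for a constant $c\in(0,1]$ independent of $x$.*

*Proof.* (a) Select the labels of a satisfying assignment and the options that it induces. Subtracting multiples of selected label columns from a selected option column leaves $xE_he_j$. Hence $[E_1,\dots,E_\ell]$ is reproduced exactly. Every row and column of $\Gamma_x$ has $O(1)$ nonzero entries of size $O(1)$, each option has $O(1)$ labels, and each label lies in $O(1)$ options. So coefficients of norm $O(1/x)$ reproduce $\Gamma_x$ with row block $0$ set to zero. That block has Frobenius norm $O(x^\ell\sqrt\nu)$.

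(b) We first work over the field of rational functions in the indeterminates, using the following observation.

$(*)$ If $\Phi=\Phi_0+\zeta fg^{\mathrm T}$, where $\Phi_0,f,g$ do not involve the indeterminate $\zeta$, then $f\in\operatorname{Ran}\Phi$ or $g\in\operatorname{Ran}\Phi^{\mathrm T}$.

Otherwise the field automorphism $\zeta\mapsto\zeta+1$ would raise the rank.

Let $\mathcal K_h$ consist of the vectors $y$ for which $E_hy$ is spanned by selected columns of layers at most $h$. Thus $\mathcal K_0=0$. We prove $\dim\mathcal K_h\le\kappa_h$ by induction. Write the selected columns of layer $h$ as $E_hP+E_{h-1}C_hN$, where the columns of $N$ are the corresponding $e_a$ and $n_{h,j,O}$. Then $\mathcal K_h=\{P\xi:C_hN\xi\in\mathcal K_{h-1}\}$. Therefore
$$\dim\mathcal K_h\le\dim P(\ker N)+\dim\ker\Phi,\tag{5.2}$$
where $\Phi$ is the map induced by $C_h$ from $\operatorname{Ran}N$ to the quotient by $\mathcal K_{h-1}$.

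Consider the option columns at which some vector of $\ker N$ is nonzero. By $(*)$, every label $a$ in one of these options has $e_a\in\operatorname{Ran}N$. There are thus at most $q_h\le\Lambda\nu$ such labels. By (5.1), these columns belong to at most $\nu$ classes, so $\dim P(\ker N)\le\nu$.

The spaces $\operatorname{Ran}N$ and $\mathcal K_{h-1}$ have bases that do not involve the entries of $C_h$. Suppose that the kernel and cokernel of $\Phi$ both have dimension at least $\nu$. The supports of the kernel vectors then cover at least $\nu$ labels. The supports of the functionals annihilating $\mathcal K_{h-1}+C_h\operatorname{Ran}N$ cover at least $\nu$ rows. Some indeterminate of $C_h$ lies in such a row and such a column, contradicting $(*)$. Since
$$\dim\ker\Phi=\operatorname{rank}N+\dim\mathcal K_{h-1}-M_{h-1}+\dim\operatorname{coker}\Phi,$$
we get $\dim\ker\Phi\le\kappa_h-\nu$. Now (5.2) completes the induction. It follows that
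$$\operatorname{rank}[\Gamma(:,S),E_\ell]-\operatorname{rank}\Gamma(:,S)\ge M_\ell-\kappa_\ell-q_{\ell+1}\ge2\nu.\tag{5.3}$$

Next substitute the random integers one at a time. Each indeterminate enters $\Gamma$ affinely, and only in one row or one column. For a fixed set of columns, a substitution therefore lowers the rank by at most one, and does so for at most one value. There are $O(\nu)$ indeterminates and $O(\nu)$ columns. The probability that some column set loses rank $\nu$ or more is at most $2^{O(\nu)}F^{-\nu}$, which is at most $1/4$ for large $F$. Outside this event, the difference in (5.3) remains at least $\nu$.

Choose a basis among the columns of $\Gamma(:,S)$, and $\nu$ unit columns that are independent modulo its span. Let $d_1,\dots,d_\nu$ be their distances from that span. The Gram determinant of all these columns is a positive integer. The basis has $O(\nu)$ columns of norm $O(1)$, so Hadamard's inequality gives $\prod_id_i^2\ge e^{-O(\nu)}$. By the arithmetic–geometric mean inequality, $\sum_id_i^2\ge c^2\nu$.

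Finally, multiply row block $h$ of $\Gamma_x$ by $x^{\ell-h}$ for $h\ge1$. This map is a contraction. It fixes the unit columns and turns every column of $\Gamma_x$ into a positive multiple of the corresponding column of $\Gamma$. Hence the distances of the chosen unit columns from the span of $\Gamma_x(:,S)$ are at least $d_1,\dots,d_\nu$. ∎

### 5.3 Optimality of the Algorithms

**Theorem 5.3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix an integer $\ell\ge1$. Consider either of the following problems.*

1. *Fix $0\le\delta<1/\ell$. The input is a pair with a common skeleton of size $k$ and tolerance $\tau$, with $K_AK_B\le K$. The budget is $(1+\delta)k$ columns.*
2. *Fix $t$. The input consists of $t$ matrices with a common $(K,\tau)$-skeleton of size $k$. The budget is $\lfloor t^{1/\ell}\rfloor k/(3\ell)$ columns.*

*There are constants $c_0,K_0>0$ such that, for every fixed $K\ge K_0$, no randomized polynomial-time algorithm finds with probability $2/3$ a shared set within the budget whose errors are all at most $c_0K^\ell\tau$.*

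*Proof.* For each problem we build an instance with two properties. In the YES case it has a common skeleton of size $k$ with norm parameter $O(1/x)$ and tolerance $O(x^\ell\sqrt\nu)$. In the NO case, with probability at least $3/4$, every set within the budget has error at least $c\sqrt\nu$ for some matrix.

*Pairs.* Choose an integer $m\ge(4\ell+2)/(1-\delta\ell)$. Put $M_h=M=m\nu$ for all $h$, $k=\ell(M+\nu)$ and $\Lambda=2\ell(m+1)$. Let $A=\Gamma_x$. Let $B$ have one row for each class of each layer, with entry $\nu$ in the option columns of that class and zeros elsewhere. The skeleton of Lemma 5.2(a) reproduces $B$ exactly with coefficients of norm $O(1)$.

In the NO case, a set $S$ that misses a class has $\operatorname{err}(B,S)\ge\nu$. Otherwise $q_h\ge M$ for every $h\in[\ell]$, and
$$\kappa_\ell+q_{\ell+1}=|S|-\ell M+2\ell\nu\le\delta\ell M+4\ell\nu\le M-2\nu.$$
So Lemma 5.2(b) applies to $A$.

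*Many matrices.* Let $\rho=\lfloor t^{1/\ell}\rfloor$, $M_h=8\rho^{\ell-h}\nu$ and $\Lambda=8\rho^\ell$. Take the complete $\rho$-ary tree of depth $\ell$. Give each node at depth $h-1$ its own copy of the column indices of layer $h$, for $1\le h\le\ell+1$. Each leaf defines a matrix that equals $\Gamma_x$ on the indices along its path from the root and is zero elsewhere. Add zero matrices to reach $t$ in total.

In the YES case, selecting the columns from Lemma 5.2(a) at every internal node gives a common skeleton of size
$$k=\sum_{h=1}^\ell\rho^{h-1}(M_h+\nu)\le9\ell\rho^{\ell-1}\nu.$$

In the NO case, a set $S$ within the budget has $|S|\le3\rho^\ell\nu\le M_0/2$. Let $q_h$ be its layer counts along the path to a uniformly random leaf. Since $\rho^{h-1}M_{h-1}=M_0$,
$$\mathbb E\sum_{h=1}^{\ell+1}\frac{q_h}{M_{h-1}}=\frac{|S|}{M_0}\le\frac12.$$
Some leaf therefore has $q_h\le M_{h-1}/2$ for all $h$. For this leaf, $\kappa_h=2\nu$ for all $h\ge1$, and $\kappa_\ell+q_{\ell+1}\le6\nu=M_\ell-2\nu$. So Lemma 5.2(b) applies to its matrix.

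In both problems choose a rational $x=\Theta(1/K)$ and $\tau=\Theta(x^\ell\sqrt\nu)$ so that YES instances satisfy the promise. For a small enough $c_0$, independent of $K$, we have $c_0K^\ell\tau<c\sqrt\nu$. Run the supposed algorithm for its time bound and check its output. This accepts YES instances with probability at least $2/3$ and NO instances with probability at most $1/4$, which would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

Now let $1/(\ell+1)<\delta<1/\ell$. Theorems 4.4 and 5.3 give the factor $\Theta_\delta(K^\ell)$ for pairs. For all sufficiently large $t$,
$$(25\ell+256)\,t^{1/(\ell+1)}\le t^\delta\le\lfloor t^{1/\ell}\rfloor/(3\ell).$$
Thus Theorems 3.2 and 5.3 give $\Theta_{t,\delta}(K^\ell)$ with $t^\delta k$ columns. By (2.1), no choice of rows or middle matrices avoids these lower bounds.

## 6 Conclusion

We have determined, up to constants independent of $K$, $k$ and the matrix sizes, how much accuracy is lost when shared columns must be found in polynomial time. The exponent of $K$ drops from $\ell$ to $\ell-1$ at $(1+1/\ell)k$ columns for two matrices, and at order $t^{1/\ell}k$ columns for $t$ matrices. For pairs, the same exponent governs a spectral form of Edmonds' theorem, where it is sharp unconditionally.

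We have not determined the behavior exactly at the thresholds, or the best exponent for pairs under the restriction $K_A=K_B$. The constant $C_\delta$ is large, and the algorithms have not been analyzed in finite precision or tested numerically.
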